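# Exploration and Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piermont and Teper showed that infinite-horizon beliefs in an exploration problem are across-arm symmetric if and only if they are the marginals of a strongly exchangeable process, and that this process is unique. We give a short proof. Once the agent is endowed with an infinite past, her predictions form a stationary martingale and so never change. The representation then follows from the law of iterated expectations. Neither de Finetti's theorem nor a martingale convergence theorem is used. The proof covers any set of actions, with finite or standard Borel outcome spaces and product σ-algebras.

*Key words:* Bandit problems; strong exchangeability; stationary martingales.

## 1 Introduction

In an exploration model an agent tries one project per period and learns from its outcome. Her choices reflect her beliefs about sequences of such trials, but she never sees two projects resolve at once. Piermont and Teper (2017), henceforth PT, ask when these beliefs come from a Bayesian model of all the projects together.[^1] Their main result, Theorem 3, gives the answer for an infinite horizon. Beliefs are invariant to reordering action-outcome pairs exactly when they are the marginals of a *strongly exchangeable* process, that is, a mixture of processes with fixed outcome distributions that are independent across both periods and projects. Only one such process fits the beliefs.

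How much is needed to prove this? PT build a pre-measure by rearranging cylinders, verify its additivity, and extend it. They then invoke a characterization of strong exchangeability, whose proof rests on the de Finetti–Hewitt–Savage theorem and on the convergence of predictive distributions. We show that Kolmogorov's extension theorem and conditioning suffice. The characterization, and with it de Finetti's theorem, then follows as a consequence.

**Learning from an Infinite Past.** The following example conveys the idea.

**Example 1.A.** *Projects $a$ and $b$ succeed or fail together. Given a parameter $p$, uniform on $[0,1]$, each period brings success with probability $p$, independently of other periods. After $r$ successes in $n$ trials, the agent predicts success with probability $(r+1)/(n+2)$. These predictions form a martingale with second moment $(2n+3)/(6n+12)$. The second moment rises with $n$ because she is learning.*

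**Example 1.B.** *Suppose instead that the trials have been running forever. The record available tomorrow then has the same distribution as the record available today, so the second moment cannot rise. Indeed, her prediction is $p$ at every date. Drawing $p$, and then resolving $a$ and $b$ independently with success probability $p$, reproduces all her beliefs about single-project trials.*

The conclusion that predictions stop changing does not require a parameter to be given in advance. A bounded martingale with constant second moment is constant, and its value can serve as the parameter. This second-moment device is a known one in the theory of exchangeability (Aldous, 1985; Kallenberg, 2005, Lemma 1.3).

Two observations let the device prove PT's theorem directly. First, the hypotheses on beliefs are precisely Kolmogorov's two consistency conditions, so the infinite past is available without further verification. Second, the prior only has to reproduce trials of one project per period. Contemporaneous independence can therefore be imposed when the process is defined, and never has to be derived.

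**Organization.** Section 2 sets up the framework and Section 3 states the main theorem. Section 4 comments on the earlier work behind the argument. Section 5 contains the proofs. The theorems are PT's and carry their numbers.

[^1]: The paper was published as Piermont and Teper (2019). Our numbering and comparisons refer to the version of June 19, 2017.

## 2 Observable Beliefs and Exchangeability

Let $\mathcal A$ be a nonempty set of actions, of any cardinality. Each action $a$ has a nonempty standard Borel space of outcomes $S_a$. This includes the finite outcome sets of PT's proof. Write $\Delta(M)$ for the probability measures on a measurable space $M$, with the σ-algebra generated by the maps $\mu\mapsto\mu(E)$. All products carry the product σ-algebra.[^2]

**Observable Processes.** For each sequence of actions $\mathbf T=(a_1,a_2,\dots)$, the agent holds a belief $\zeta_{\mathbf T}\in\Delta(\prod_n S_{a_n})$. The family $\{\zeta_{\mathbf T}\}$ is a *Subjective Expected Experimentation (SEE) belief structure* if, for every $k$, the law of the first $k$ outcomes depends only on the first $k$ actions. For measurable sets $E_i\subseteq S_{a_i}$ we may then write

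$$q(a_1,E_1;\dots;a_k,E_k)=\zeta_{\mathbf T}\Big(E_1\times\dots\times E_k\times\prod_{n>k}S_{a_n}\Big),$$

where $\mathbf T$ is any sequence beginning with $a_1,\dots,a_k$.

**Definition.** *An SEE belief structure is **across-arm symmetric (AA-SYM)** if $q$ is unchanged by every permutation of the pairs $(a_i,E_i)$.*

With finite outcome sets it is enough to require this for singletons $E_i$, which is how PT state the condition.

**Joint Processes.** Let $\mathcal S=\prod_{n\ge1}\prod_{a\in\mathcal A}S_a$. A state $s\in\mathcal S$ lists an outcome $s_{n,a}$ for every *cell* $(n,a)$. A process is an element of $\Delta(\mathcal S)$.

**Definition.** *An SEE belief structure is **consistent** with a process $\zeta$ if, for every $\mathbf T=(a_1,a_2,\dots)$, the sequence $(s_{n,a_n})_{n\ge1}$ has law $\zeta_{\mathbf T}$ under $\zeta$.*

A process is *exchangeable* if it is a mixture of processes under which the rows $(s_{n,a})_{a\in\mathcal A}$, $n\geq 1$, are i.i.d.

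**Theorem 1.** *An SEE belief structure satisfies AA-SYM if and only if some exchangeable process is consistent with it.*

[^2]: When $\mathcal A$ is countable, this is the Borel σ-algebra on $\mathcal S$. For general $\mathcal A$ it is the σ-algebra generated by cylinders, on which PT's construction and uniqueness argument take place.

## 3 Strong Exchangeability and Identification

Let $\Delta^{IN}=\prod_{a\in\mathcal A}\Delta(S_a)$. For $D=(D_a)_{a\in\mathcal A}\in\Delta^{IN}$, let $\hat D$ be the process under which all cells are independent and $s_{n,a}$ has law $D_a$. The map $D\mapsto\hat D(E)$ is measurable for cylinders $E$, and hence for all events by the π-λ theorem.

**Definition.** *A process is **strongly exchangeable** if it equals $\zeta^\theta=\int\hat D\,d\theta(D)$ for some $\theta\in\Delta(\Delta^{IN})$.*

**Theorem 2.** *A process is strongly exchangeable if and only if it is invariant under $(s_{n,a})\mapsto(s_{\pi_a(n),a})$ for every family $\{\pi_a\}_{a\in\mathcal A}$ of finite permutations of the periods.*

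PT use Theorem 2 to prove their main result, which we state next. Our proof runs in the opposite direction.

**Theorem 3.** *An SEE belief structure satisfies AA-SYM if and only if some strongly exchangeable process is consistent with it. There is at most one such process.*

*Proof.* In Section 5. ■

## 4 A Comment on the Sources of the Argument

**Related Literature.** The closest antecedent of our method is Kallenberg (1988, Proposition 2.1): a stationary sequence whose predictions form a martingale is exchangeable. Berti et al. (2004) develop the martingale condition. Fortini et al. (2018, Theorem 3.3) extend Kallenberg's result to countably many sequences. They also pass to a doubly infinite time axis, and then appeal to known representation results. The comparison of second moments in our Step 2 is the one behind the contraction lemma of Kallenberg (2005, Lemma 1.3), which he uses, following Aldous (1985), in a reverse-martingale proof of de Finetti's theorem. Theorem 2 is a form of de Finetti's classical theorem on partial exchangeability (see Aldous, 1985, Section 3).

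For finitely many actions and outcomes, the representation in Theorem 3 also appears in the foundations of physics, as a theorem on symmetric non-signalling conditional distributions. Barrett and Leifer (2009) apply de Finetti's theorem to an auxiliary measurement, and then show that the mixing measure is carried by genuine probabilities. Christandl and Toner (2009) prove a finite-horizon approximation from urn estimates, and the representation follows from it by a compactness argument. Their device of performing all measurements in advance is a finite relative of our Step 1.

**What the Proof Saves.** Our contribution is the short route from AA-SYM to the prior. It invokes no representation theorem, and it needs no sampling estimate, passage to a limit, or extreme-point argument. The prior is simply the law of a conditional distribution. Nor is there a reduction to finitely many actions or outcomes, since the same lines cover every case.

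## 5 Proofs

Besides elementary properties of conditional expectation, we use three textbook facts (see Kallenberg, 2002, Chapters 1 and 6).

* *Uniqueness of measures.* Two probabilities on a product space are equal if they agree on all cylinders, meaning measurable rectangles that restrict finitely many coordinates.
* *Kolmogorov's extension theorem.* Take any family of standard Borel spaces, and attach to each finite list of distinct indices a law on the corresponding product. Suppose these laws are compatible with permuting the list and with deleting its last entry. Then they are the marginals of a probability on the full product.
* *Conditional distributions.* A random variable with values in a standard Borel space has a regular conditional distribution given any sub-σ-algebra. For a finite space, this is just the vector of conditional probabilities of the points.

**Proof of Theorem 3.** For distinct cells $(n_1,a_1),\dots,(n_k,a_k)$, the definition of $\zeta^\theta$ gives

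$$\zeta^\theta\big(s_{n_i,a_i}\in E_i\text{ for all }i\big)=\int\prod_{i=1}^k D_{a_i}(E_i)\,d\theta(D).\tag{1}$$

Taking $n_i=i$, we see that $\zeta^\theta$ is consistent with the belief structure if and only if, for all finite lists,

$$q(a_1,E_1;\dots;a_k,E_k)=\int\prod_{i=1}^k D_{a_i}(E_i)\,d\theta(D).\tag{2}$$

The right side of (2) is symmetric in the pairs, so AA-SYM is necessary. Together, (1) and (2) express the probability of every cylinder in terms of $q$, so the process is unique. It remains to assume AA-SYM and find a $\theta$ satisfying (2).

[Step 1: An infinite past.] To distinct cells $(n_1,a_1),\dots,(n_k,a_k)$ in $\mathbb Z\times\mathcal A$, attach the agent's law for the outcomes of the actions $a_1,\dots,a_k$. Compatibility with permutations is AA-SYM, and compatibility with deleting the last cell is the SEE condition. Hence there is a probability $\mathbf P$ on $\prod_{n\in\mathbb Z}\prod_{a\in\mathcal A} S_a$ whose coordinates $X_{n,a}$ satisfy

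$$\mathbf P\big(X_{n_i,a_i}\in E_i\text{ for all }i\big)=q(a_1,E_1;\dots;a_k,E_k).\tag{3}$$

No dates appear on the right, so $\mathbf P$ is invariant under relabeling the dates by any bijection of $\mathbb Z$.

[Step 2: Predictions do not change.] Let $\mathcal F_n=\sigma(X_{m,b}:m\le n,\ b\in\mathcal A)$. Fix $a$ and a measurable $E\subseteq S_a$, and set

$$M_n=\mathbf P(X_{n+1,a}\in E\mid\mathcal F_n).$$

Swapping dates $n+1$ and $n+2$ preserves $\mathbf P$ and fixes every event in $\mathcal F_n$. Therefore

$$\mathbf E[M_{n+1}\mid\mathcal F_n]=\mathbf P(X_{n+2,a}\in E\mid\mathcal F_n)=M_n .$$

Shifting all dates by one preserves $\mathbf P$ and turns $M_n$ into $M_{n+1}$, so the two have the same law. These two facts give, in turn,

$$\mathbf E\big[(M_{n+1}-M_n)^2\big]=\mathbf E[M_{n+1}^2]-\mathbf E[M_n^2]=0 .$$

Thus $M_n=M_0$ almost surely, for every $n$.

[Step 3: The prior.] For each $a$, let $D_a$ be a regular conditional distribution of $X_{1,a}$ given $\mathcal F_0$. Let $\theta$ be the law of $(D_a)_{a\in\mathcal A}$ on $\Delta^{IN}$. Fix a list $(a_i,E_i)_{i\le k}$, and let $I_i$ be the indicator of $\{X_{i,a_i}\in E_i\}$. By Step 2,

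$$\mathbf E[I_j\mid\mathcal F_{j-1}]=D_{a_j}(E_j)\quad\text{almost surely}.$$

The product $\prod_{i<j}I_i\prod_{i>j}D_{a_i}(E_i)$ is $\mathcal F_{j-1}$-measurable. So in $\mathbf E[I_1\cdots I_k]$ we may replace $I_j$ by $D_{a_j}(E_j)$, successively for $j=k,k-1,\dots,1$. With (3), this yields

$$q(a_1,E_1;\dots;a_k,E_k)=\mathbf E[I_1\cdots I_k]=\mathbf E\Big[\prod_{i=1}^kD_{a_i}(E_i)\Big],$$

which is (2).[^3] ■

[^3]: Each instance of (2) involves finitely many actions and sets, and hence finitely many null sets. This is why an uncountable $\mathcal A$ needs no separate treatment.

**Proof of Theorem 1.** Under $\hat D$ the rows are i.i.d. with law $\bigotimes_aD_a$. So a strongly exchangeable process is exchangeable, and Theorem 3 gives one direction. Conversely, an exchangeable $\zeta$ is invariant under finite permutations of the rows. If it is consistent with the belief structure, then for every permutation $\pi$ of $\{1,\dots,k\}$,

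$$\zeta\big(s_{i,a_{\pi(i)}}\in E_{\pi(i)}\text{ for all }i\big)=\zeta\big(s_{\pi(i),a_{\pi(i)}}\in E_{\pi(i)}\text{ for all }i\big)=q(a_1,E_1;\dots;a_k,E_k).$$

The left side is $q$ evaluated at the permuted list, so AA-SYM holds. ■

**Proof of Theorem 2.** A strongly exchangeable process has the stated invariance because the right side of (1) contains no dates.

Conversely, let $\zeta$ have the invariance. Its marginals form an SEE belief structure. Taking all $\pi_a$ equal, the preceding display shows that this structure satisfies AA-SYM. Let $\zeta^\theta$ be the process supplied by Theorem 3.

Given distinct cells $(n_1,a_1),\dots,(n_k,a_k)$, choose finite permutations with $\pi_{a_i}(i)=n_i$ for all $i$. This is possible because cells that share an action have different dates. Then

$$\zeta\big(s_{n_i,a_i}\in E_i\text{ for all }i\big)=\zeta\big(s_{i,a_i}\in E_i\text{ for all }i\big)=q(a_1,E_1;\dots;a_k,E_k).$$

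By (1) and (2), $\zeta^\theta$ gives this cylinder the same probability. Hence $\zeta=\zeta^\theta$. ■
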